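# RAPS: Optimal Rank Allocation in Muon's Geometry via Randomly Truncated Principal Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace variants of Muon read each gradient through a few directions, and their guarantees treat this as a loss relative to full rank. We show that it can be a gain. We measure cost by the *total rank*, the number of matrix–vector products taken with gradients. For convex objectives on $m\times n$ matrices that are $L$-smooth in operator norm, minimized to accuracy $\epsilon$ over an operator-norm ball of radius $D$, put $\kappa=LD^2/\epsilon$. When $\kappa\le m$, conditional-gradient Muon takes $O(\kappa)$ steps and total rank $O(m\kappa)$, and its step count cannot be accelerated. Our method, RAPS, keeps this step count and uses total rank $O(m\sqrt\kappa)$. For large $n$ this is optimal up to a constant, whereas every method that reads only projections $B^\top G$ of its gradients needs $\widetilde\Omega(m\kappa)$, whatever its subspaces and rank schedule. For stochastic nonconvex objectives with lower curvature $\ell\le L$, RAPS matches the batch size and the $O(N)$ steps of mini-batch Muon while using total rank $O(mN\sqrt{\ell/L}+m\sqrt N)$.

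## 1 Introduction

Muon (Jordan et al., 2024) updates a matrix $X\in\mathbb R^{m\times n}$, $m\le n$, along the matrix sign of a gradient estimate. Its natural analysis assumes smoothness in operator norm and measures gradients in nuclear norm. Subspace variants replace the gradient $G$ by $B^\top G$, where $B$ has $k$ columns. These may be principal directions of $G$ (Zhao et al., 2024) or random directions (He et al., 2025). DRAM (Bai et al., 2026) combines the two and reallocates rank between them during training.

The theory of these methods does not explain why such a design should help. At fixed $k$, the stochastic bound for DRAM is best when no direction is principal. Its noise-free bound requires $(m/k)^2$ times as many steps as Full-Muon, so it reads more gradient information in total. We therefore ask: *what is the best way to spend a rank budget in Muon's geometry, and can it beat full rank?*

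In Euclidean geometry, the usual way to read fewer gradients is to accelerate. In operator norm this is impossible in high dimension (Guzmán and Nemirovski, 2015). Our starting point is that this obstruction concerns steps and does not apply to rank. Operator-norm smoothness bounds gradient *differences* in nuclear norm, and a matrix of small nuclear norm cannot have many large singular values. The differences that force many steps are thus cheap to read, provided that we find their principal directions.

We turn this into RAPS (**R**andomized **A**llocation of **P**rincipal **S**ubspaces). At each step it grows a principal subspace of a gradient difference and stops at a random tolerance. Coverage of the remaining directions comes from the randomness of the rank. Our contributions are the following.

- We construct an unbiased estimator of a matrix $A$ from matrix–vector products. Its expected rank times its variance is $O(\|A\|_*^2)$, with no logarithm or dimension factor (Lemma 1).
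- We obtain the accelerated total rank $O(m\sqrt\kappa)$ for every convex operator-norm smooth objective, with no increase in the order of the step count (Theorem 1). We extend the gain to stochastic nonconvex objectives with small negative curvature (Theorem 2).
- We prove that cheaply computed principal directions are necessary for a gain, and that they must be recomputed about as often as Muon takes steps (Theorem 3).
- With a matching bound on total rank (Theorem 4), we determine the convex step complexity for every per-step rank budget, up to a logarithm (Corollary 1).

The resource studied here is gradient information. RAPS keeps dense state and does not reduce optimizer memory.

## 2 Related Work

We discuss low-rank access to gradients first and non-Euclidean acceleration second.

### 2.1 Subspace Methods and Low-Rank Estimators

GUM (Pan et al., 2025) removes the bias of principal subspaces through occasional full-rank updates, and PMRC (Yang et al., 2026) uses a residual correction. PowerSGD (Vogels et al., 2019) and Dion (Ahn et al., 2025) communicate matrix–vector products. To our knowledge, no earlier result shows a saving in total rank under operator-norm smoothness and convexity alone.

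Given a full SVD, minimum-variance unbiased low-rank approximation is known (Wang et al., 2018; Barnes et al., 2025). Epperly (2025) debiases the randomized SVD by sampling its residual. Our estimator applies randomized truncation (Rhee and Glynn, 2015) to the range finder of Halko et al. (2011). Zukerman et al. (2025) use the same principle to debias compressors. Lemma 1 attains the worst-case trade-off of the SVD-based estimators without reading the matrix.

### 2.2 Acceleration and Lower Bounds

Momentum-free Muon with weight decay is a conditional gradient method (Pethick et al., 2025). Its step count is nearly optimal in high dimension (Guzmán and Nemirovski, 2015; see Diakonikolas and Guzmán, 2020, for randomized methods). Faster rates, or savings from sketching, are known when a single fixed matrix bounds the curvature everywhere (Safaryan et al., 2021; Kovalev, 2026; Omiya et al., 2026). We do not assume this.

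The closest precedent is Sidford and Tian (2018), who accelerate $\ell_\infty$ regression by coordinate methods that use its explicit structure. Sampling from gradient differences appears in Carmon et al. (2019) and Li et al. (2020). We borrow the anchor term of Katyusha (Allen-Zhu, 2017) and the nested averaging of gradient sliding (Lan, 2016). The Euclidean counterpart of the $\sqrt{\ell/L}$ saving is due to Carmon et al. (2018).

Theorem 4 reduces to a Euclidean random quadratic. Related instances give lower bounds for matrix–vector queries (Braverman et al., 2020; Dereziński et al., 2026) and for exact function values (Dorn et al., 2026). We give a direct proof for our oracle.

**Table 1.** Convex, noise-free complexity for $\kappa\le m$. Lower bounds require large $n$, and $\widetilde\Omega$ hides $\log\kappa$.

| Method | Steps | Total rank |
|---|---|---|
| Conditional-gradient Muon | $O(\kappa)$ | $O(m\kappa)$ |
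| Euclidean acceleration | $O(\sqrt{m\kappa})$ | $O(m\sqrt{m\kappa})$ |
| Any projection method (Theorem 3) | $\widetilde\Omega(\kappa)$ | $\widetilde\Omega(m\kappa)$ |
| **RAPS** (Theorem 1) | $O(\kappa)$ | $O(m\sqrt\kappa)$ |
| Any method (Theorems 3 and 4) | $\widetilde\Omega(\kappa)$ | $\Omega(m\sqrt\kappa)$ |

## 3 Method

We define the access model and the estimator, and then give the algorithm and its guarantees. All proofs are in the appendices.

### 3.1 Randomly Truncated Principal Subspaces

**Access model.** A *step* selects a point $X$ and draws a mini-batch gradient $G=G(X)$. The method may then adaptively request *left products* $w^\top G$ and *right products* $Gv$. Its *total rank* is the number of products over the whole run. A rank-$k$ projection $B^\top G$ costs $k$, and the whole gradient costs $m$. In data-parallel training, each product is one all-reduce of a vector.

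A *projection method* uses only left products. This class contains Full-Muon and GoLore-Muon. It also contains GaLore-Muon, GUM and DRAM when their refreshes read the whole gradient. A *principal step* is a step that uses a right product, as the randomized SVD does.

**Estimator.** Fix $A\in\mathbb R^{m\times n}$ and a tolerance $\theta>0$. Independently draw $\omega_1,\dots,\omega_m\sim\mathcal N(0,I_n)$, a probe $\Psi\in\mathbb R^{n\times4}$ with i.i.d. $\mathcal N(0,1/4)$ entries, and $\zeta\sim\mathrm{Unif}(0,1)$. Let $\Pi_j$ be the orthogonal projector onto $\operatorname{span}(A\omega_1,\dots,A\omega_j)$, with $\Pi_0=0$. Set
$$
\rho_j=\|(I-\Pi_j)A\Psi\|_F,\qquad p_j=\min\Big\{1,\frac{\rho_{j-1}}{\theta\sqrt j}\Big\},\qquad J=\#\{j\le m:\zeta<p_j\},
$$
$$
\mathcal C_\theta(A)=\sum_{j=1}^J\frac{(\Pi_j-\Pi_{j-1})A}{p_j}.
$$
The $p_j$ are nonincreasing, so we add directions until the test $\zeta<p_j$ first fails. Each direction needs one right and one left product. The cost is therefore $4+2J$.

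**Lemma 1.** For every $A$ and $\theta>0$,
$$
\mathbb E\,\mathcal C_\theta(A)=A,\qquad \mathbb E\|\mathcal C_\theta(A)-A\|_F^2\le24\,\theta\|A\|_*,\qquad \mathbb EJ\le 8\|A\|_*/\theta .
$$

**Comparison with a fixed allocation.** Suppose $\Pi$ projects onto $r$ principal directions and $P$ holds $q=k-r\ge1$ uniform complementary directions. With $\delta=q/(m-r)$, the unbiased reconstruction $\Pi A+\delta^{-1}PP^\top A$ has variance $(\delta^{-1}-1)\|(I-\Pi)A\|_F^2$. If $A$ has $2k$ equal nonzero singular values, rank times variance is at least $\frac{m-k}{4k}\|A\|_*^2$. Lemma 1 removes this factor of $m/k$.

### 3.2 Randomized Rank Allocation

Write $\mathcal B(W,D)=\{X:\|X-W\|_{\rm op}\le D\}$. RAPS works in blocks. It reads one full gradient at the start of each block and estimates differences from it in the remaining steps.

**Algorithm 1: RAPS$(W_0,D,S)$**

1. Set $\mathcal B=\mathcal B(W_0,D)$, $Z_0=W_0$ and $\tau=\min\{S,\lceil\sqrt{8m}\rceil\}$. Put $\beta_j=\frac2{j+1}$ and $w_j=\frac{2j}{\tau(\tau+1)}$.
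2. For $s=1,\dots,S$:
   - Set $\gamma=\gamma_s=\frac2{s+1}$ and $W=X_0=W_{s-1}$. Read $M=G(W)$ in full.
   - For $j=1,\dots,\tau$, set $\eta=\frac{mw_j}{\gamma L}$ and $\theta=\frac D{\eta\sqrt S}$, and compute
$$
\begin{aligned}
Y_j&=(1-\beta_j)X_{j-1}+\beta_j\big((1-\gamma)W+\gamma Z_{j-1}\big),\\
\widehat G_j&=M+\mathcal C_\theta\big(G(Y_j)-M\big),\\
Z_j&=\operatorname{Proj}_{\mathcal B}\big(Z_{j-1}-\eta\widehat G_j\big),\\
X_j&=Y_j+\beta_j\gamma(Z_j-Z_{j-1}).
\end{aligned}
$$
   - Set $W_s=X_\tau$ and $Z_0\leftarrow Z_\tau$.
3. Return $W_S$.

**Storage and normalization.** The projection is in Frobenius norm. It clips the singular values of the displacement from $W_0$ at $D$, and takes the place of Muon's matrix sign. The method stores a constant number of $m\times n$ matrices.

### 3.3 Convergence Analysis

**Assumption 1.** The initial point satisfies $F(X_{\rm init})-\inf F\le\Delta$.

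**Assumption 2.** Given the past, a mini-batch gradient of size $b$ satisfies $\mathbb EG(X)=\nabla F(X)$ and $\mathbb E\|G(X)-\nabla F(X)\|_F^2\le\sigma^2/b$.

**Assumption 3.** For all $X,Y$, $\ \|\nabla F(X)-\nabla F(Y)\|_*\le L\|X-Y\|_{\rm op}$.

**Assumption 4.** For some $\ell\in[0,L]$ and all $X,Y$,
$$F(Y)\ge F(X)+\langle\nabla F(X),Y-X\rangle-\tfrac\ell2\|Y-X\|_{\rm op}^2 .$$

Assumptions 1–3 are those of Bai et al. (2026). Assumption 4 holds automatically with $\ell=L$, and $\ell=0$ means convexity.

**Theorem 1.** Suppose Assumptions 2–4 hold, $\ell S^2\le L$, and $b\ge m\sigma^2S^3/(LD)^2$. For an absolute constant $c_0$, Algorithm 1 returns $W_S\in\mathcal B$ with
$$
\mathbb EF(W_S)-\min_{\mathcal B}F\le\frac{c_0LD^2}{S^2}.
$$
It takes $O(\min\{S^2,S\sqrt m\})$ steps and has expected total rank $O(mS)$.

For convex $F$, choosing $S\asymp\sqrt\kappa$ gives $O(\min\{\kappa,\sqrt{m\kappa}\})$ steps and total rank $O(m\sqrt\kappa)$. For stationarity, we run Algorithm 1 on a sequence of balls.

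**Theorem 2.** Suppose Assumptions 1–4 hold, $N=L\Delta/\epsilon^2\ge1$, and $b\ge m\sigma^2/\epsilon^2$. The procedure of Appendix A.3 returns $X$ with $\mathbb E\|\nabla F(X)\|_*=O(\epsilon)$ in $O(N)$ steps. Its expected total rank is
$$
O\Big(mN\sqrt{\ell/L}+m\sqrt N\Big).
$$

**Remark.** The standard guarantee for mini-batch Muon has the same batch size and step count, with total rank $O(mN)$. An average rank of order $m\sqrt{\ell/L}+m/\sqrt N$ therefore suffices to match it. By comparison, the noise-free guarantee for rank-$k$ DRAM corresponds to total rank at least of order $m^2N/k$.

## 4 Lower Bounds

In this section gradients are exact, and methods may be randomized and use unlimited memory. A method *solves the convex problem* if, for every convex $F$ satisfying Assumption 3, it outputs $X$ with $F(X)\le\min_{\mathcal B(0,D)}F+\epsilon$ with probability at least $2/3$. Budgets hold almost surely, $\kappa=LD^2/\epsilon$, and $c,C$ are positive absolute constants.

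### 4.1 Necessity of Principal Steps

**Theorem 3.** Let $\kappa\ge C$, $m\ge C\log\kappa$ and $n\ge n_0(m,\kappa)$, where $n_0$ is a polynomial. If a method solves the convex problem with at most $P$ principal steps and total rank at most $R$, then
$$
P+\frac Rm\ \ge\ c\min\Big\{\frac\kappa{\log\kappa},\sqrt{\frac{m\kappa}{\log\kappa}}\Big\}.
$$
The number of steps obeys the same lower bound.

Both bounds also hold, with $N$ in place of $\kappa$, for finding $\|\nabla F(X)\|_*\le\epsilon$ with probability $2/3$ on convex objectives satisfying Assumptions 1 and 3. Here we require $\|X-X_{\rm init}\|_{\rm op}\le\varrho\Delta/\epsilon$, where $\varrho\ge1$ is arbitrary and $n_0$ may depend on it.

Taking $P=0$ shows that no projection method improves on full gradients by more than a logarithm. Refreshing by randomized SVD escapes this conclusion only if the number of refreshes is nearly the optimal number of steps.

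### 4.2 Optimal Total Rank

**Theorem 4.** Let $\kappa\ge C$ and $mn\ge d_0(\kappa)$. Every method that solves the convex problem has total rank at least $cm\sqrt\kappa$.

**Corollary 1.** Under the conditions of Theorems 3 and 4, the optimal total rank is $\Theta(m\sqrt\kappa)$. If each step may use at most $k$ products, the optimal number of steps is
$$
\widetilde\Theta\Big(\frac mk\sqrt\kappa+\min\{\kappa,\sqrt{m\kappa}\}\Big),
$$
where $\widetilde\Theta$ hides at most a factor of $\log\kappa$.

**Remark.** There is a critical rank $k^*=m/\sqrt{\min\{\kappa,m\}}$. Up to the logarithm, rank above $k^*$ saves no steps, and below $k^*$ rank and steps trade off inversely.

## 5 Conclusion

In Muon's geometry, low-rank access achieves an acceleration in total rank that full gradients cannot. It requires frequently refreshed principal directions, and a randomized rank attains the optimal trade-off for convex objectives. The upper bounds hold in all dimensions, although their constants are unoptimized and the method has not been tested experimentally. The lower bounds require large $n$, and Theorem 3 uses wide matrices. We do not prove that the $\sqrt{\ell/L}$ term in Theorem 2 is optimal.

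## A Detailed Convergence Analysis

### A.1 Supporting Lemmas

*Proof of Lemma 1.* Put $r_j=\|(I-\Pi_j)A\|_F$ and $\Sigma=\sum_{j=1}^mr_{j-1}/\sqrt j$. Almost surely $r_m=0$, and $p_j>0$ whenever $r_{j-1}>0$. Averaging over $\zeta$ therefore gives unbiasedness. Below we omit indices with $r_{j-1}=0$.

Given the $\omega_i$, the ratio $\rho_j^2/r_j^2$ is a convex combination of $\chi_4^2/4$ variables. Since $\mathbb E[4/\chi^2_4]=2$, Jensen's inequality gives $\mathbb E_\Psi\rho_j\le r_j$ and $\mathbb E_\Psi\rho_j^{-1}\le\sqrt2/r_j$. In particular, $\mathbb EJ=\sum_j\mathbb Ep_j\le\mathbb E\Sigma/\theta$.

The matrices $(\Pi_j-\Pi_{j-1})A$ are mutually orthogonal, with squared norms $r_{j-1}^2-r_j^2$. Hence
$$
\mathbb E_{\zeta,\Psi}\|\mathcal C_\theta(A)-A\|_F^2=\sum_j(r_{j-1}^2-r_j^2)\,\mathbb E_\Psi(p_j^{-1}-1)\le2\sqrt2\,\theta\sum_j\sqrt j\,(r_{j-1}-r_j)\le3\theta\Sigma .
$$
The last step is summation by parts with $\sqrt j-\sqrt{j-1}\le1/\sqrt j$. It remains to show $\mathbb E\Sigma\le8\|A\|_*$.

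Let $t_i=(\sum_{l\ge i}\sigma_l(A)^2)^{1/2}$. Theorem 10.5 of Halko et al. (2011) states that $\mathbb Er_{k+p}\le(1+\frac k{p-1})^{1/2}t_{k+1}$ for $k,p\ge2$ with $k+p\le m$. Take $k=i-1$ and $p=i$. For $i\ge3$ and $j\in\{2i,2i+1\}$ with $j\le m$, this gives $\mathbb Er_{j-1}/\sqrt j\le t_i/\sqrt i$. The terms with $j\le5$ total at most $4\|A\|_*$, so
$$\mathbb E\Sigma\le4\|A\|_*+2\sum_it_i/\sqrt i .$$

The last sum is a sublinear function of the singular value vector. That vector is a nonnegative combination of vectors $(1,\dots,1,0,\dots,0)$. On such a vector with $l$ ones, the sum is at most $\sqrt l\sum_{i\le l}i^{-1/2}\le2l$. Thus $\sum_it_i/\sqrt i\le2\|A\|_*$. ∎

**Lemma 2.** Under Assumptions 3 and 4, for all $W,Y$,
$$
F(Y)+\langle\nabla F(Y),W-Y\rangle\le F(W)-\frac{\|\nabla F(W)-\nabla F(Y)\|_*^2}{6L}+\ell\|W-Y\|_{\rm op}^2 .
$$

*Proof.* Let $\phi(Z)=F(Z)-F(Y)-\langle\nabla F(Y),Z-Y\rangle$ and $g=\|\nabla\phi(W)\|_*$. At $Z=W-t\,\mathrm{msign}(\nabla\phi(W))$, the two assumptions give
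$$
-\ell\|W-Y\|_{\rm op}^2-\ell t^2\le\phi(Z)\le\phi(W)-tg+Lt^2/2 .
$$
Use $\ell\le L$ and take $t=g/(3L)$. ∎

### A.2 Proof of Theorem 1

Let $X^*$ minimize $F$ on $\mathcal B$, and put $\delta(X)=F(X)-F(X^*)$. In block $s$, define
$$
g_j=\|\nabla F(Y_j)-\nabla F(W)\|_*,\qquad u_{s,j}=\frac{\sqrt S\,g_j}{\gamma_sLD},\qquad \bar u^2=\frac1S\sum_{s,j}w_j\,\mathbb Eu_{s,j}^2 .
$$
Since $\sum_jw_j=1$, we have $\frac1S\sum_{s,j}w_j\mathbb Eu_{s,j}\le\bar u$. We will derive one inequality that bounds both the error and $\bar u$, and $\bar u$ will bound the rank.

**Descent within a block.** By induction, $X_j,Y_j\in(1-\gamma)W+\gamma\mathcal B\subseteq\mathcal B$. The operator-norm distances from $Y_j$ to $X_{j-1}$, $W$ and $X^*$ are thus at most $2\beta_j\gamma D$, $2\gamma D$ and $2D$. In particular, $\bar u$ is finite.

Let $\Lambda$ be the linearization of $F$ at $Y_j$, and let $d_j=Z_j-Z_{j-1}$. Smoothness gives
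$$
F(X_j)\le(1-\beta_j)\Lambda(X_{j-1})+\beta_j(1-\gamma)\Lambda(W)+\beta_j\gamma\Lambda(Z_j)+\tfrac L2\beta_j^2\gamma^2\|d_j\|_{\rm op}^2 .
$$
Write $\Lambda(Z_j)=\Lambda(X^*)+\langle\nabla F(Y_j),Z_j-X^*\rangle$. Apply Lemma 2 at $W$, and Assumption 4 at $X_{j-1}$ and $X^*$. The terms containing $\ell$ total at most $4\beta_j\gamma\ell D^2$.

Now unroll over $j$, using $\beta_1=1$ and $\beta_j\prod_{i=j+1}^\tau(1-\beta_i)=w_j$. Dividing by $\gamma^2$ and using $w_j\beta_j\le4/\tau^2$ yields
$$
\begin{aligned}
\frac{\delta(W_s)}{\gamma^2}\le{}&\frac{1-\gamma}{\gamma^2}\delta(W_{s-1})+\frac{4\ell D^2}\gamma\\
&+\sum_j\Big[\frac{w_j}\gamma\langle\nabla F(Y_j),Z_j-X^*\rangle+\frac{2L}{\tau^2}\|d_j\|_{\rm op}^2-\frac{(1-\gamma)LD^2}{6S}w_ju_{s,j}^2\Big].
\end{aligned}\tag{1}
$$

**Estimation error.** Let $\nu=\sigma\sqrt{m/b}$, which bounds the expected nuclear norm of the mini-batch noise. The condition on $b$ and the bound $\gamma\ge1/S$ give $\nu\le\gamma LD/\sqrt S=mw_j\theta$. Therefore
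$$
\mathbb E\|G(Y_j)-M\|_*\le mw_j\theta\,(\mathbb Eu_{s,j}+2).\tag{2}
$$
The error $e_j=\widehat G_j-\nabla F(Y_j)$ has mean zero given the past, which includes $M$. Lemma 1, (2) and $\eta\theta=D/\sqrt S$ give
$$
\eta^2\,\mathbb E\|e_j\|_F^2\le\eta^2\Big(24\theta\,\mathbb E\|G(Y_j)-M\|_*+\frac{\nu^2}m\Big)\le\frac{mD^2w_j}S(24\,\mathbb Eu_{s,j}+49).
$$

The optimality condition for the projection is
$$
\eta\langle\widehat G_j,Z_j-X^*\rangle\le\tfrac12\|Z_{j-1}-X^*\|_F^2-\tfrac12\|Z_j-X^*\|_F^2-\tfrac12\|d_j\|_F^2 .
$$
Also $-\eta\,\mathbb E\langle e_j,Z_j-X^*\rangle=-\eta\,\mathbb E\langle e_j,d_j\rangle\le\eta^2\mathbb E\|e_j\|_F^2+\frac14\mathbb E\|d_j\|_F^2$. Since $w_j/\gamma=L\eta/m$, the inner-product term in (1) has expectation at most
$$
\frac L{2m}\mathbb E\Big[\|Z_{j-1}-X^*\|_F^2-\|Z_j-X^*\|_F^2-\tfrac12\|d_j\|_F^2\Big]+\frac{LD^2w_j}S(24\,\mathbb Eu_{s,j}+49).\tag{3}
$$

**Summation over blocks.** Insert (3) into the expectation of (1) and sum over $s$.

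- The function values telescope. Indeed $\delta\ge0$ on $\mathcal B$, $\gamma_1=1$, and $(1-\gamma_s)/\gamma_s^2\le1/\gamma_{s-1}^2$.
- The squared distances telescope to at most $\frac L{2m}\|W_0-X^*\|_F^2\le LD^2/2$.
- If $\tau\ge\sqrt{8m}$, the terms in $d_j$ have a nonpositive sum. Otherwise $\tau=S$, and they total at most $8LD^2$.
- The terms in $\ell$ total $\ell D^2S(S+3)\le4LD^2$.
- We have $1-\gamma_s\ge1/3$ for $s\ge2$, and $u_{1,j}^2\le S$. So the terms in $u_{s,j}^2$ total at most $-LD^2(\bar u^2-1)/18$.

Together these give
$$
0\le\frac{(S+1)^2}4\,\mathbb E\delta(W_S)\le LD^2\Big(62+24\bar u-\frac{\bar u^2}{18}\Big).
$$
The bracket is at most $2654$, which proves the error bound. It is also nonnegative, which forces $\bar u\le435$.

By Lemma 1 and (2), the expected total rank is at most $mS+4S\tau+16mS(\bar u+2)=O(mS)$. The number of steps is $S(\tau+1)$. ∎

### A.3 Proof of Theorem 2

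Define $\mathcal G(X,D)=(F(X)-\min_{\mathcal B(X,D)}F)/D$. Comparing with a matrix-sign step of length $D$ gives
$$\|\nabla F(X)\|_*\le\mathcal G(X,D)+LD/2.\tag{4}$$

**Parameter choices.** Let $I$ be the largest integer with $2^I\le\min\{L/\ell,N\}$. For $0\le h\le I$, set
$$
D_h=2^h\epsilon/L,\qquad S_h=\big\lfloor2^{h/2+\min\{h,I-h\}/6}\big\rfloor,\qquad\epsilon_h=4c_0\epsilon\,2^{-\min\{h,I-h\}/3}.
$$
Then $S_h^2\le2^I\le L/\ell$ and $S_h^3\le4^h=(LD_h/\epsilon)^2$, so Theorem 1 applies. From any center, RAPS$(\cdot,D_h,S_h)$ has expected error at most $\epsilon_hD_h$. Moreover, $\sum_h\epsilon_h=O(\epsilon)$.

**Descent at the largest radius.** Starting from $X_{\rm init}$, make $n_1=\lceil N/2^I\rceil$ calls with $h=I$, each centered at the previous output. Let $V_I$ be one of the $n_1$ centers, chosen uniformly. Telescoping the function values gives
$$\mathbb E\,\mathcal G(V_I,D_I)\le\frac\Delta{n_1D_I}+\epsilon_I\le\epsilon+\epsilon_I.$$

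**Halving the radius.** For $h=I-1,\dots,0$, let $V=V_{h+1}$ and $V'=\mathrm{RAPS}(V,D_h,S_h)$. Choose $V_h\in\{V,V'\}$ by a fair coin. Conditionally on $V$,
$$
D_h\mathcal G(V,D_h)\le F(V)-\mathbb EF(V')+\epsilon_hD_h,\qquad D_h\mathcal G(V',D_h)\le F(V')-\min_{\mathcal B(V,2D_h)}F .
$$
Adding these and taking expectations gives $\mathbb E\,\mathcal G(V_h,D_h)\le\mathbb E\,\mathcal G(V_{h+1},D_{h+1})+\epsilon_h/2$. We return $V_0$. By (4), $\mathbb E\|\nabla F(V_0)\|_*=O(\epsilon)$.

**Cost.** We have $S_h\le2^{I/2-(I-h)/3}$ and $n_1\le2N/2^I$. The number of steps is $O(n_1S_I^2+\sum_hS_h^2)=O(N)$. The expected total rank is $O(mn_1S_I+m\sum_hS_h)=O(mN2^{-I/2})$, which is the stated bound. ∎

## B Proofs of the Lower Bounds

Notation is local to each proof. We fix the method's random seed and use a random objective. Rescaling the argument and the values of the objective reduces each claim to the ratio $\kappa$ or $N$.

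### B.1 Proof of Theorem 3

We modify the smoothed maximum of Guzmán and Nemirovski (2015). Each piece becomes a cone that decreases only near a hidden left singular vector.

**Construction.** Fix $K\ge1$, and let $X_{\rm init}=0$. Let $U=[u_1\cdots u_K]$ have independent uniform unit columns in $\mathbb R^m$. Let $V=[v_1\cdots v_K]$ be an independent uniform orthonormal frame in $\mathbb R^n$. Put
$$\chi=30(1+\sqrt{K/m}),\qquad D=12K\chi,\qquad a=1/(2\varrho D\sqrt m),$$
with $\varrho=1$ for the convex problem. Realize $U$ by normalizing the columns of a Gaussian matrix. Jensen's inequality then gives $\mathbb E\|U\|_{\rm op}\le(\sqrt m+\sqrt K)/\sqrt{m/2}$, so $\|U\|_{\rm op}\le\chi$ with probability at least $0.95$.

Let $\psi(x)=\sqrt{1+\|x\|^2}-1$, using the Frobenius norm for matrices. Let $q$ be the exponent conjugate to $p=2+\ln K$. Define
$$
y_0(X)=\psi(aX)-12K,\qquad y_i(X)=\psi(Xv_i)-2\langle u_i,Xv_i\rangle-6i\quad(1\le i\le K),
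$$
$$
F(X)=\max_\pi\Big\{\sum_{i=0}^K\pi_iy_i(X)-\tfrac12\|\pi\|_q^2\Big\},
$$
where $\pi$ ranges over the probability simplex. Then $F$ is convex and $\max_iy_i-\frac12\le F\le\max_iy_i$. In particular, $F(0)-\inf F\le\Delta:=12K$.

The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex in $\ell_q$, and $\|\cdot\|_q\ge\|\cdot\|_1/e$ on $\mathbb R^{K+1}$. So the maximizer $\pi$ is unique and is $e^2(p-1)$-Lipschitz in $y$, from $\ell_\infty$ to $\ell_1$. Each $\nabla y_i$ has nuclear norm at most $3$ and is $1$-Lipschitz from operator to nuclear norm. Thus $\nabla F=\sum_i\pi_i\nabla y_i$ satisfies Assumption 3 with $L=1+9e^2(p-1)$.

The partial derivatives of $\frac12\|\pi\|_q^2$ lie in $[0,1]$ on the simplex. The optimality conditions therefore give
$$y_j<\max_iy_i-1\ \Longrightarrow\ \pi_j=0.\tag{5}$$

**A simulated run.** At the first right product of a step, give the method the whole gradient, and call this a *full query*. The method then makes at most $P$ full queries and at most $R$ left queries $(X,w)$. Let $s=\lfloor m/16\rfloor$, and suppose that $P+R/s<K$.

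Divide the run into phases $1,2,\dots$, each ending after one full query or $s$ left queries. Regard the output as a last query. It lies in a phase $i\le K$. In the simulated run, queries in phase $i$ are answered using $F_i$, the version of $F$ with $\pi$ supported on $\{0,\dots,i\}$.

We claim that, with probability at least $0.9$, every query $X$ of every phase $i$ satisfies
$$
\langle u_i,Xv_i\rangle\le\tfrac12\|Xv_i\|,\qquad\|Xv_j\|\le\frac{a\|X\|_F}{16K}\quad\text{for all }j>i.\tag{6}
$$

For the first inequality, condition on $V$ and $u_1,\dots,u_{i-1}$. An answer $w^\top\nabla F_i(X)$ depends on $u_i$ only through $\langle u_i,w\rangle$ and $\langle u_i,Xv_i\rangle$. All vectors $Xv_i$ of the phase thus lie in the span of at most $2s\le m/8$ adaptively chosen linear measurements of $u_i$. Pad this span to dimension $2s$. By rotational invariance, the coordinates of $u_i$ in the resulting Gram–Schmidt frame have the same law as in a fixed frame. Their norm exceeds $1/2$ with probability at most $2e^{-cm}$. A union bound over phases suffices, since $m\ge C\log\kappa$ and we will take $K\le\kappa$.

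For the second inequality, the queries of phase $i$ are determined by $u_1,\dots,u_i$ and $v_1,\dots,v_i$. Given these, $\mathbb E\|Xv_j\|^2\le\|X\|_F^2/(n-K)$. Markov's inequality and a union bound give failure probability at most $K^2s(16K/a)^2/(n-K)$. This is at most $0.05$ for a polynomial $n_0$, which proves the claim.

**The simulation is exact.** Under (6), $y_i\ge-1-6i$. For $j>i$ we have $y_j\le3\|Xv_j\|-6j$. If $\|Xv_j\|\le1$, then $y_j<y_i-1$. Otherwise,
$$y_0\ge16K\|Xv_j\|-1-12K\ge3\|Xv_j\|>y_j+1 .$$
In both cases $\pi_j=0$ by (5), so $\nabla F(X)=\nabla F_i(X)$. By induction, the true and simulated runs coincide.

**The output fails.** With probability at least $0.85$, both (6) and $\|U\|_{\rm op}\le\chi$ hold. The output $X$ then has $F(X)\ge-6K-\frac32$. The point $12KUV^\top$ lies in $\mathcal B(0,D)$ and has value at most $1-12K$. So the error exceeds $\epsilon=3K$.

For stationarity, take $\epsilon=1/(2\chi)$. If $\|X\|_{\rm op}\le\varrho\Delta/\epsilon=2\varrho D$, then $y_0\le1-12K$, and $\pi_0=0$ by (5). For $j\ge1$,
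$$\langle\nabla y_j,UV^\top\rangle=\langle\nabla\psi(Xv_j)-2u_j,u_j\rangle\le-1 .$$
Hence $\|\nabla F(X)\|_*\ge1/\chi>\epsilon$.

In both cases the ratio $\kappa$ or $N$ equals $48LK\chi^2=O(K(1+K/m)\log 2K)$. We may therefore take $K$ of the order stated in the theorem, and success requires $P+32R/m\ge K$. Finally, a $T$-step method can be simulated by $T$ full queries and no left queries, so $T\ge K$. ∎

### B.2 Proof of Theorem 4

**Construction.** Identify $\mathbb R^{m\times n}$ with $\mathbb R^d$, and write $\|\cdot\|$ for the Euclidean norm. Let $K=\lfloor\sqrt\kappa/32\rfloor\ge5000$, and set
$$
r=1-\frac1K,\qquad z=r+\frac1r,\qquad\mu=z-2\ge K^{-2},\qquad v=\frac{r^2}{1-r^2},\qquad\varsigma^2=\frac2{d+1}.
$$
Let $H$ be $\varsigma$ times a standard Gaussian element of the space of symmetric $d\times d$ matrices. With $a=[I_m\ 0]/\sqrt m$, define
$$
F(y)=\tfrac12\langle y,(zI-H)y\rangle-\langle a,y\rangle,\qquad x=f(H)a,\qquad f(\lambda)=\frac1{\max\{z-\lambda,\mu/2\}} .
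$$
The function $f$ is bounded and $\Lambda$-Lipschitz, with $\Lambda=4/\mu^2$. Hence $H\mapsto x$ is $\Lambda$-Lipschitz in Frobenius norm.

All limits below are as $d\to\infty$ with $K$ fixed, uniformly over methods. The semicircle law has Stieltjes transform $r$ at $z$. Wigner's theorem and orthogonal invariance therefore give
$$
\|\mathbb Ex\|^2\to r^2\le2v/K,\qquad\mathbb E\|x\|^2\to v,\qquad\mathbb E\langle x,Hx\rangle\to zv-r=2rv.\tag{7}
$$

With probability $1-o(1)$, we have $\|H\|_{\rm op}\le2+\mu/2$ and, by Gaussian concentration, $0.9v\le\|x\|^2\le1.5v$. Then $F$ is $\mu/2$-strongly convex, has minimizer $x$, and satisfies Assumption 3 with $L=5m$. The component of $x$ orthogonal to $a$ has a uniformly distributed direction in $a^\perp$. As an $m\times n$ matrix, this direction has operator norm at most $3/\sqrt m$ with probability $1-o(1)$. In that case $\|x\|_{\rm op}\le D:=5\sqrt{v/m}$.

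**Adaptive measurements.** Each product is determined by at most $n$ linear measurements of $H$. A method of total rank at most $10^{-4}Km$ thus makes at most $T=\lfloor10^{-4}Kd\rfloor$ of them, which we pad to exactly $T$. After its output, append $ld$ measurements revealing $Ha,\dots,H^la$, where $l=l(K)$ is chosen below. Let $T'=T+ld$.

By Gram–Schmidt and padding, the measurements are $g_t=\langle H,E_t\rangle/\varsigma$ for predictable orthonormal symmetric matrices $E_t$. Let $\mathcal F_t$ be their filtration. Given $\mathcal F_t$, the matrix $H$ equals $H_t=\varsigma\sum_{s\le t}g_sE_s$ plus a centered Gaussian of covariance $\varsigma^2I$ on the unmeasured subspace. The Gaussian Poincaré inequality gives
$$\operatorname{Cov}(x\mid\mathcal F_t)\preceq\varsigma^2\Lambda^2I.\tag{8}$$

Define
$$
x_t=\mathbb E[x\mid\mathcal F_t],\quad Q_t=\varsigma^2\sum_{s\le t}E_s^2,\quad\alpha_t^2=\mathbb E\|x_t-x_{t-1}\|^2,\quad\beta_t^2=\varsigma^2\,\mathbb E\|E_tx_{t-1}\|^2 .
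$$
The squares of a full orthonormal basis of symmetric matrices sum to $\frac{d+1}2I$, so $Q_t\preceq I$. Martingale orthogonality and Jensen's inequality give
$$
\sum_{s\le t}\alpha_s^2=\mathbb E\|x_t\|^2-\|x_0\|^2,\qquad\sum_{s\le t}\beta_s^2\le\mathbb E\langle x_t,Q_tx_t\rangle\le\mathbb E\|x\|^2.\tag{9}
$$

**The sequences $\alpha$ and $\beta$ nearly agree.** Write $x=x_{t-1}+\xi$ and expand $\varsigma\,\mathbb E[g_t\langle x,E_tx\rangle]$.

- The term without $\xi$ has mean zero.
- The cross term equals $2\varsigma\,\mathbb E[g_t\langle x_t-x_{t-1},E_tx_{t-1}\rangle]$, which is at most $2\alpha_t\beta_t$.
- By Gaussian integration by parts given $\mathcal F_{t-1}$, the quadratic term is at most $2\varsigma^2\Lambda\,\mathbb E\|E_t\xi\|$. By (8), this is at most $2\varsigma^3\Lambda^2$.

Since $T'=O(d)$, summing gives $\mathbb E\langle x,H_{T'}x\rangle\le2\sum_{t\le T'}\alpha_t\beta_t+o(1)$. Next, because $H_{T'}=\mathbb E[H\mid\mathcal F_{T'}]$,
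$$
\mathbb E\langle x,(H-H_{T'})x\rangle=\mathbb E\langle x-x_{T'},(H-H_{T'})(x+x_{T'})\rangle\le4\|f\|_\infty\big(\mathbb E\|H\|_{\rm op}^2\;\mathbb E\|x-x_{T'}\|^2\big)^{1/2}.
$$
For any polynomial $h$ of degree at most $l$, we have $\mathbb E\|x-x_{T'}\|^2\le\mathbb E\|x-h(H)a\|^2$. The latter tends to the semicircle integral of $(f-h)^2$. Since $\mathbb E\|H\|^2_{\rm op}=O(1)$, Weierstrass approximation lets us fix $l$ so that the last display is at most $v/(2K^2)$ for large $d$.

Combining these bounds with (7), (9) and the identity $2v-r^2-2rv=v/K^2$, we obtain $\sum_{t\le T'}(\alpha_t-\beta_t)^2\le2v/K^2$ for large $d$. By (9) and Cauchy–Schwarz, every $t\le T'$ then satisfies
$$
\mathbb E\langle x_t,(I-Q_t)x_t\rangle\le\|x_0\|^2+\sum_{s\le t}(\alpha_s^2-\beta_s^2)\le5v/K.\tag{10}
$$

**Progress is slow.** Let $t<t'\le T$ with $t'-t\le(d+1)/4$, and put $u=x_{t'}-x_t$. Split $I=(I-Q_{t'})+(Q_{t'}-Q_t)+Q_t$.

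- By (10) and $Q_{t'}\succeq Q_t$, we have $\mathbb E\langle u,(I-Q_{t'})u\rangle\le20v/K$.
- Since $\operatorname{tr}(Q_{t'}-Q_t)\le\frac12$, we have $\langle u,(Q_{t'}-Q_t)u\rangle\le\frac12\|u\|^2$.
- By (8), $\mathbb E\langle u,Q_tu\rangle\le\varsigma^4\Lambda^2t=o(1)$.

Hence $\mathbb E\|u\|^2\le41v/K$. At most $5\cdot10^{-4}K+1$ such intervals cover $[0,T]$, so $\mathbb E\|x_T\|^2\le0.03v$.

Let $y$ be the output, and let $\hat y$ be an $\mathcal F_T$-measurable unit vector whose span contains $y$. By (8), $\mathbb E\langle x,\hat y\rangle^2\le0.04v$. With probability at least $0.9-o(1)$, therefore,
$$
\|x-y\|^2\ge\|x\|^2-\langle x,\hat y\rangle^2\ge\frac v2,\qquad F(y)-F(x)\ge\frac{\mu v}8\ge\frac{LD^2}{1000K^2}>\frac{LD^2}\kappa .
$$
So the method fails with probability greater than $1/3$ on some admissible objective. ∎

### B.3 Proof of Corollary 1

Run Algorithm 1 with $S=\lceil\sqrt{6c_0\kappa}\rceil$. Stop it if its total rank exceeds six times the bound on its expectation. Two applications of Markov's inequality give success probability at least $2/3$.

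Since gradients are exact, a step with $r$ products can be split into $\lceil r/k\rceil$ steps at the same point. This gives both upper bounds. Conversely, $T$ steps have total rank at most $kT$, so Theorem 4 gives the first term of the step bound and Theorem 3 gives the second. ∎
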